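# The Path Length of the Best Eigenvector: Tight Regret Bounds for Matrix Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ experts, regret $O(\sqrt{D\log n}+\log n)$ is attainable when the losses of the best expert have path length $D$. We determine how much of this survives when the experts are the unit vectors of $\mathbb R^n$ and the losses are quadratic forms of operator norm at most one. If the best expert has the same loss in every round, the minimax regret is $\Theta(\sqrt n)$ for every horizon $T\ge n$. If its losses have path length or variance at most a known $D\in[1,T]$, we find the minimax regret up to universal constants for all $n,T\ge2$. For $T\ge nD$ it is $\Theta(\sqrt{nD\log(1+T/(nD))})$. As a consequence, the optimal total absolute error for online learning of an $n$-dimensional quantum state of known rank $r$, with exact feedback and an unbounded horizon, is $\Theta(\sqrt{nr})$. The upper bounds are information-theoretic; we give an explicit optimal algorithm only for large $D$.

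## 1. Introduction

Exponentiated gradient methods are attractive because their regret grows only logarithmically with the number $n$ of experts. Steinhardt & Liang (2014) showed that the horizon can also be replaced by the path length $D$ of the best expert, giving regret $O(\sqrt{D\log n}+\log n)$. In particular, regret is $O(\log n)$ on *quasi-realizable* sequences, where the best expert has zero loss in every round and the others may have losses of either sign.

They also extended their algorithm to matrices. There an expert is a unit vector $u$, its loss is $u^\top Z_tu$, and the best expert is a bottom eigenvector of $\sum_tZ_t$. The matrix bound keeps the factor $\log n$, but it charges for the movement of the whole vector $Z_tu$. This can be large even when the loss $u^\top Z_tu$ never changes. We ask how far the bound can be improved if only the loss is charged.

Our contributions are as follows.

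- When the best expert has constant loss and $T\ge n$, the minimax regret is $\Theta(\sqrt n)$ (Theorem 2.1). This is exponentially larger than in the vector case, and polynomially smaller than the dimension of the sphere.
- We determine the minimax regret for every known budget $1\le D\le T$ (Theorem 2.2). Unlike in the vector case, every positive budget makes the regret unbounded in $T$.
- We obtain a tight separation between pure and mixed states for online learning with exact feedback (Corollary 6.1).

**Related work.** Bounds in terms of a comparator's own squared losses go back to Cesa-Bianchi et al. (2007). Chen et al. (2021) removed the need to tune the step size, at a logarithmic cost in $T$. Their bound for general linear optimization has leading term $\tilde O(n\sqrt D)$ in our setting. Running the vector algorithm of Steinhardt & Liang on a net of the sphere does better, giving $O(\sqrt{nD\log T}+n\log T)$. Our results reduce the additive term by a factor of at least $\sqrt n$, remove its dependence on $T$ when $D=0$, and supply matching lower bounds.

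For quantum states, Aaronson et al. (2018) proved total absolute error $O(\sqrt{T\log n})$, and Bansal & Liu (2026) sharpened this for structured measurements. Meyer et al. (2025) found nearly the same sequential fat-shattering bounds for pure and mixed states. Corollary 6.1 shows that the two classes differ at long horizons under exact feedback.

Our upper bounds use the Bayesian approach to minimax regret (Bubeck et al., 2015; Russo & Van Roy, 2016; Bubeck & Sellke, 2020). We combine it with the entropy argument of Nayak (1999), which Aaronson et al. adapted to online learning, and with the small dimension of the symmetric subspace (see Harrow, 2013). The main new tool is a potential defined by weighted decision trees. We bound it using tree rank (Littlestone, 1988; Ehrenfeucht & Haussler, 1989) and a linear independence argument in the style of Rónyai et al. (2001).

## 2. Two Notions of Path Length

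In round $t$ the learner chooses $W_t\succeq0$ with $\operatorname{tr}W_t=1$. It then sees a symmetric $n\times n$ matrix $Z_t$ with operator norm $\|Z_t\|\le1$. Write $A[u]=u^\top Au$. For a unit vector $u$,
$$\operatorname{Regret}(u)=\sum_{t=1}^T\big(\operatorname{tr}(W_tZ_t)-Z_t[u]\big).$$
A *best expert* is a unit vector minimizing $\sum_tZ_t[u]$. Since the losses are linear, randomization does not help the learner. We assume $n,T\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

For hints $M_t$ with $\|M_t\|\le1$ and a step size $0<\eta\le\frac14$, the algorithm of Steinhardt & Liang (2014, Proposition 4.1) satisfies
$$\operatorname{Regret}(u)\le\frac{\log n}{\eta}+\eta\sum_{t=1}^T\|(Z_t-M_t)u\|^2.\tag{1}$$
With $M_t=Z_{t-1}$, the sum is the path length of the vectors $Z_tu$. The path length and variance of the *losses* of $u$ are
$$D_u=\sum_{t=2}^T(Z_t[u]-Z_{t-1}[u])^2,\qquad V_u=\min_{c\in\mathbb R}\sum_{t=1}^T(Z_t[u]-c)^2.$$
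They satisfy $D_u\le4V_u$. The two notions of path length agree for diagonal matrices and coordinate vectors.

Let $\mathcal R(n,T,D)$ be the least regret that a learner knowing $n,T,D$ can guarantee on all sequences that have a best expert $u$ with $D_u\le D$.

**Theorem 2.1.** *For $T\ge n$ we have $\mathcal R(n,T,0)\asymp\sqrt n$, and a single algorithm has regret $O(\sqrt n)$ at all horizons. For $T<n$ we have $\mathcal R(n,T,0)\asymp\mathcal R(n,T,1)$.*

**Theorem 2.2.** *For $1\le D\le T$,*
$$\mathcal R(n,T,D)\asymp\min\left\{T,\ \sqrt{T\log\Big(1+\frac{nD}{T}\Big)+nD\log\Big(1+\frac{T}{nD}\Big)}\right\}.$$

We prove the upper bounds for every $u$ with $D_u\le4D$, whether or not it is best. In the lower bounds the best expert has $V_u\le D/4$. Both theorems therefore also hold with variance in place of path length.

The proofs are phrased in terms of
$$h(x)=x\log(1+n/x)+n\log(1+x/n).$$
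The expression under the square root in Theorem 2.2 is $Dh(T/D)$. The symmetric tensors in $(\mathbb R^n)^{\otimes k}$ form a space of dimension $\binom{n+k-1}{k}\le e^{h(k)}$. The following algorithm shows why this dimension matters.

**Proposition 2.3.** *For every integer $k\ge1$, under the assumptions of (1), there is an explicit algorithm with*
$$\operatorname{Regret}(u)\le\frac{h(k)}\eta+\eta\sum_{t=1}^T\Big((Z_t[u]-M_t[u])^2+\tfrac1k\|(Z_t-M_t)u\|^2\Big).$$

*Proof.* Let $A^{(k)}$ be the average of the $k$ operators that apply $A$ to one tensor factor, restricted to symmetric tensors. Then $\|A^{(k)}\|\le\|A\|$, and
$$A^{(k)}[u^{\otimes k}]=A[u],\qquad \|A^{(k)}u^{\otimes k}\|^2=(1-\tfrac1k)A[u]^2+\tfrac1k\|Au\|^2 .$$
Run the algorithm of (1) on $Z_t^{(k)}$ with hints $M_t^{(k)}$. When it outputs $\widetilde W_t$, play the partial trace $W_t$ onto one factor. This satisfies $\operatorname{tr}(W_tZ_t)=\operatorname{tr}(\widetilde W_tZ_t^{(k)})$. Now apply (1) to $u^{\otimes k}$. □

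For $1\le D\le T$, taking $k=\lceil T/D\rceil$ and $M_t=Z_{t-1}$ and tuning $\eta$ gives regret $O(\sqrt{Dh(T/D)}+h(T/D))$. This is optimal when $D\ge h(T/D)$. For smaller budgets the second term is too large, and Sections 4 and 5 use many values of $k$ together.

## 3. Hard Sequences

We prove the lower bounds with four sequences. In the first two, $d=n-1$ and the standard basis is $e_0,\dots,e_d$.

**Sequence 1 ($D=0$, $T\ge n-1$).** For $t\le d$ play
$$Z_t=\tfrac12\big(\epsilon_t(e_0e_t^\top+e_te_0^\top)+d^{-1/2}I\big),$$
where $\epsilon_t\in\{\pm1\}$ is chosen so that $\epsilon_t(W_t)_{0t}\ge0$. Afterwards play $Z_t=0$. The learner loses at least $\sqrt d/2$.

The unit vector $u=(e_0-d^{-1/2}\sum_t\epsilon_te_t)/\sqrt2$ has $Z_t[u]=0$ for all $t$. The eigenvalues of $\sum_tZ_t$ lie in $\{0,\sqrt d/2,\sqrt d\}$, so $u$ is a best expert. The sequence is thus quasi-realizable and forces regret $\sqrt{n-1}/2$. Meyer et al. (2025) use the first row of a state in a similar way.

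In the other constructions the comparator is not automatically a best expert. The next lemma makes it one.

**Lemma 3.1.** *Let $T\ge2N$, $R>0$, $D\ge0$ and $c_0\ge1$. Let $A_1,\dots,A_N$ be random symmetric matrices and $u$ a random unit vector, all finitely valued, and put $L=\sum_tA_t$. Suppose that:*

1. *$\|A_t\|\le1$ and $\mathbb E[A_t\mid A_1,\dots,A_{t-1}]=0$;*
2. *$\min_c\sum_t(A_t[u]-c)^2\le c_0D$ always;*
3. *$\mathbb E\,L[u]\le-R$ and $\mathbb E\|Lu\|^2\le c_0NR$.*

*Then every learner has regret at least $R/(10c_0)$ on some sequence of length $T$ whose best expert has variance at most $D/4$.*

*Proof.* Put $\alpha=1/(5c_0)$, $\ell=L[u]$, $P=I-uu^\top$ and $b=PLu$. First play $\alpha A_1,\dots,\alpha A_N$. Then play $N$ copies of
$$\frac{\alpha\ell}{N}I+\frac12P-\frac\alpha N(ub^\top+bu^\top),$$
which has norm at most $2\alpha+\frac12\le1$. Fill the remaining rounds with $(\alpha\ell/N)I$.

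After round $N$, the loss of $u$ equals its earlier average. Hence $V_u\le\alpha^2c_0D\le D/4$. Up to a multiple of $I$, the cumulative matrix is $\alpha\ell uu^\top+\alpha PLP+\frac N2P$. Since $\|L\|\le N$ and $\alpha<\frac14$, its bottom eigenvector is $u$.

In the first $N$ rounds the learner has expected loss zero, so its expected regret is at least $\alpha R$. For every unit $x$,
$$\tfrac12P[x]-\tfrac\alpha N(ub^\top+bu^\top)[x]\ge\tfrac12\|Px\|^2-\tfrac{2\alpha}N\|b\|\|Px\|\ge-\frac{2\alpha^2\|b\|^2}{N^2}.$$
The total expected regret is therefore at least $\alpha R-2\alpha^2c_0R\ge R/(10c_0)$. □

**Sequence 2 ($D\ge1$, $T\ge4nD$).** We now reveal the comparator gradually. The resulting logarithm is familiar from lower bounds for online and adaptive regression (Vovk, 2001; Lattimore, 2023).

Let $m=\lfloor T/(2d)\rfloor$ and $N=dm$, and set
$$\Lambda=\sum_{s=1}^m\frac1{s+D},\qquad c^2=\frac{D}{32d(1+\Lambda)},\qquad a_s=\frac c{s+D}.$$
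Index the rounds lexicographically by $(s,i)\in[m]\times[d]$, and draw independent uniform signs $\epsilon_{s,i}$. Define $\theta_s\in\mathbb R^d$ by $\theta_{s,i}=\sum_{j\le s}a_j\epsilon_{j,i}$. Let
$$A_{s,i}=-\frac{\epsilon_{s,i}}2\Big(\frac{e_0e_i^\top+e_ie_0^\top}2-\theta_{s-1,i}\,e_0e_0^\top\Big)\mathbf 1\{|\theta_{s-1,i}|\le1\}.$$
These are martingale differences of Frobenius norm at most one. Consider
$$\Gamma=\sum_{s,i}\epsilon_{s,i}(\theta_{m,i}-\theta_{s-1,i}),\qquad Q=\sum_{s,i}(\theta_{m,i}-\theta_{s-1,i})^2 .$$
Direct calculation, using that $a_s$ decreases, gives
$$\mathbb E\Gamma=dc\Lambda,\qquad \operatorname{Var}\Gamma=d\sum_s(s-1)a_s^2\le(\mathbb E\Gamma)^2,$$
$$\mathbb EQ=d\sum_ssa_s^2\le\frac D{32},\qquad \mathbb E\|\theta_m\|^2\le\frac{dc^2}{D}\le\frac1{32}.$$
By the Paley–Zygmund, Markov and Doob inequalities, the event
$$\Gamma\ge\tfrac12\mathbb E\Gamma,\qquad Q\le D,\qquad \max_s\|\theta_s\|\le1$$
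has probability at least $\frac18-\frac1{32}-\frac1{32}=\frac1{16}$.

On this event take $u=(e_0+\sum_i\theta_{m,i}e_i)/\sqrt{1+\|\theta_m\|^2}$. Then
$$A_{s,i}[u]=-\frac{\epsilon_{s,i}(\theta_{m,i}-\theta_{s-1,i})}{2(1+\|\theta_m\|^2)},$$
so $L[u]\le-\mathbb E\Gamma/8$ and $\sum A_{s,i}[u]^2\le D$. Off the event take $u=e_1$, whose losses all vanish.

Since $\Lambda\ge\log(1+T/(8nD))\ge\log\frac32$, we may take
$$R=\frac{dc\Lambda}{128}\gtrsim\sqrt{nD\log(1+T/(nD))}\gtrsim\sqrt{Dh(T/D)}.$$
Also $\mathbb E\|Lu\|^2\le\mathbb E\|L\|_F^2\le N\lesssim NR$. So Lemma 3.1 applies with a universal $c_0$.

**Sequence 3 ($1\le D\le T$, $T<4nD$).** Here the comparator is a superposition of lucky coordinates, whose fluctuations average out. Set
$$N=\lfloor T/2\rfloor,\qquad K=\max\{1,\lfloor T/(8D)\rfloor\},\qquad m=\lfloor n/(2K)\rfloor\ge1.$$
Form $K$ disjoint groups, each with $m$ pairs of coordinates. The matrix $A_t$ is diagonal. Each pair receives $(\epsilon,-\epsilon)$ for a fresh uniform sign $\epsilon$, and unused coordinates receive zero. The *winner* of a group is its coordinate of least total loss, with ties broken by index.

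A winner has expected total loss $-\mu$, where $\mu$ is the expected largest absolute value of $m$ independent sums of $N$ signs. We claim that
$$\mu\gtrsim\sqrt{Nj},\qquad j=\min\{N,\lfloor\log_2(2m)\rfloor\}.\tag{2}$$
Split the rounds into $j$ blocks of length at least $N/(2j)$. Give zero block sums a random sign, so that the signs are independent of the absolute values. With probability at least $1-1/e$, one of the $m$ sums has the same sign in every block. A sum of $p$ signs has expected absolute value at least $\sqrt{p/3}$, and (2) follows. The same fact gives $\mu^2\ge N/3$.

Let $v$ be the normalized sum of the basis vectors of the $K$ winners. Put $\Gamma=-L[v]$ and $Q=\sum_t(A_t[v]+\mu/N)^2$. Then $\Gamma\ge0$ and $\mathbb E\Gamma=\mu$. One round changes $\Gamma$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}\Gamma\le N\le3\mu^2$.

The loss sequences of the winners are independent across groups and exchangeable in time. Thus $A_t[v]$ has mean $-\mu/N$ and variance at most $1/K$, and $\mathbb EQ\le N/K\le8D$.

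By the Paley–Zygmund and Markov inequalities, the event $\{\Gamma\ge\mu/2,\ Q\le256D\}$ has probability at least $\frac1{32}$. Take $u=v$ on this event. Otherwise let $u$ be the normalized sum of the basis vectors of the first pair, whose losses all vanish. Then
$$\mathbb E\,L[u]\le-\mu/64,\qquad \mathbb E\|Lu\|^2\le N\,\mathbb E\Gamma+N\le3N\mu.$$
So Lemma 3.1 applies with $R=\mu/64$ and $c_0=256$. Finally, $2m\ge\max\{2,nD/(2T)\}$ implies $Dh(T/D)\lesssim T\log(2m)$. By (2), $R\gtrsim\min\{T,\sqrt{Dh(T/D)}\}$.

Sequences 2 and 3 prove the lower bound in Theorem 2.2.

**Sequence 4 ($D=0$, $T\le n-2$).** Take $(A_t,u)$ from Sequence 3, with budget $1$ and dimension $\lfloor n/2\rfloor$. Let $\delta_t=A_t[u]-L[u]/N$, so that $\|\delta\|\le16$. At least $N+1$ coordinates remain, and we call their basis vectors $e_0,\dots,e_N$. With fresh signs $\epsilon_t$, put
$$A_t'=\tfrac1{16}A_t\oplus\epsilon_t(e_0e_t^\top+e_te_0^\top).$$
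The map $x\mapsto2x_0(x_1,\dots,x_N)$ sends the unit sphere onto the unit ball. So there is a unit $x$ with $2x_0x_t=-\epsilon_t\delta_t/16$ for all $t$.

The vector $u'=(u\oplus x)/\sqrt2$ has constant loss $L[u]/(32N)$, and $\|\sum_tA'_tu'\|^2\le\|Lu\|^2+N$. Lemma 3.1 now applies with $D=0$. Halving the dimension changes $h$ by at most a constant factor, so $\mathcal R(n,T,0)\gtrsim\min\{T,\sqrt{h(T)}\}$.

Given Theorem 2.2, Sequences 1 and 4 prove the lower bounds in Theorem 2.1. Its upper bound for $T<n$ holds because $\mathcal R$ is monotone in $D$.

## 4. Learning from Many Copies

This section proves the upper bound in Theorem 2.2. We first pass to a Bayesian problem.

**Lemma 4.1.** *Fix a family of pairs $((Z_1,\dots,Z_T),u)$, possibly of different lengths. Suppose that every finitely supported distribution on the family admits a learner with $\mathbb E\operatorname{Regret}(u)\le R$. Then a single learner has $\operatorname{Regret}(u)\le R$ on the whole family.*

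*Proof.* Learners are maps from histories to density matrices. They form a convex set that is compact in the product topology. The regret on one pair is a continuous affine function of finitely many coordinates. The minimax theorem gives the claim for each finite subfamily, and the finite intersection property extends it to the whole family. □

Fix such a distribution, on sequences of a common length $T$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$, and play $W_t=\mathbb E[uu^\top\mid\mathcal F_{t-1}]$. Let $u'_t$ be a sample from the law of $u$ given $\mathcal F_{t-1}$, drawn conditionally independently of everything else. Set $X_1=0$ and $X_t=(Z_t-Z_{t-1})/2$ for $t\ge2$.

We have $\mathbb E\operatorname{tr}(W_tZ_t)=\mathbb EZ_t[u'_t]$ and $\mathbb EZ_{t-1}[u_t']=\mathbb EZ_{t-1}[u]$. Therefore
$$\mathbb E\operatorname{Regret}(u)\le2+2\sum_{t=1}^T\mathbb E\big(X_t[u_t']-X_t[u]\big).\tag{3}$$

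For $y\in[-1,1]$, let $B_k(y)$ be the average of $k$ independent $\pm1$ variables with mean $y$. By Hoeffding's inequality, it deviates from $y$ by $s$ or more in a given direction with probability at most $e^{-ks^2/2}$.

**Lemma 4.2.** *On a finite probability space, let $(\mathcal F_t)$ be any filtration and $u$ a random unit vector. Let $X_t$ be adapted symmetric matrices with $\|X_t\|\le1$, and define $u_t'$ as above. Let $P_t$ and $P'_t$ be the laws of $B_k(X_t[u])$ and $B_k(X_t[u_t'])$ given $\mathcal F_t$. Then*
$$\sum_t\mathbb E\,\mathrm{KL}(P_t\|P_t')\le h(k).$$

*Proof.* The matrices $\Sigma_t=\mathbb E[(uu^\top)^{\otimes k}\mid\mathcal F_t]$ form a martingale of density matrices supported on the symmetric tensors. Their entropies $H_t=-\operatorname{tr}(\Sigma_t\log\Sigma_t)$ therefore lie in $[0,h(k)]$. By the martingale property,
$$\mathbb E\operatorname{tr}\big(\Sigma_t(\log\Sigma_t-\log\Sigma_{t-1})\big)=\mathbb EH_{t-1}-\mathbb EH_t.$$
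Given $\mathcal F_t$, consider the measurement with operators $\bigotimes_{i=1}^k(I+s_iX_t)/2$ for $s\in\{\pm1\}^k$. The average of its outcome $s$ has law $P_t$ on $\Sigma_t$ and law $P_t'$ on $\Sigma_{t-1}$. Apply data processing (Appendix A.2) and sum over $t$. □

**Proposition 4.3.** *Let $D\ge1$, and let $K$ be an integer with $1\le K\le T/D$ and $h(K)\le T$. Some learner has $\operatorname{Regret}(u)\lesssim\sqrt{Th(K)/K}$ whenever $D_u\le4D$.*

*Proof.* By Lemma 4.1 it suffices to bound (3). Draw $t$ uniformly from $[T]$, and put $Y=X_t[u]$ and $Y'=X_t[u'_t]$. The right side of (3) is $2+2T(\mathbb EY'-\mathbb EY)$. By Lemma 4.2 and joint convexity of relative entropy,
$$\mathrm{KL}\big(B_k(Y)\,\|\,B_k(Y')\big)\le h(k)/T\quad\text{for every }k\ge1.\tag{4}$$
Write $\sigma=K^{-1/2}$, $\varepsilon=h(K)/T\le1$ and $a=\sigma/\sqrt\varepsilon\ge\sigma$. Note that $\mathbb EY^2\le D/T\le\sigma^2$.

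*Small values.* Let $B=B_K(Y)$ and $B'=B_K(Y')$. Let $f$ clip its argument to $[-2a,2a]$. Since $\mathbb EB^2\le2\sigma^2$, inequality (4) and inequality (9) of Appendix A.2 give
$$\mathbb Ef(B')-\mathbb Ef(B)\le2\sigma\sqrt{2\varepsilon}+2a\varepsilon\lesssim\sigma\sqrt\varepsilon.$$
The clipping errors satisfy
$$|B-f(B)|\le B^2/a,\qquad B'-f(B')\le(Y'-a)_++(B'-Y')^2/a.$$
Moreover $\mathbb E(B'-Y')^2\le\sigma^2$, $\mathbb EB=\mathbb EY$ and $\mathbb EB'=\mathbb EY'$. Hence
$$\mathbb EY'-\mathbb EY\le O(\sigma\sqrt\varepsilon)+\int_a^\infty\Pr(Y'\ge\gamma)\,d\gamma.\tag{5}$$

*Large values.* The integrand vanishes for $\gamma>1$. For $a\le\gamma\le1$ put
$$x=\gamma/\sigma\ge1,\qquad q(x)=\frac{\log(ex)}{x^2},\qquad k=\lceil64\gamma^{-2}\log(ex)\rceil\le65Kq(x).$$
By Hoeffding's inequality, $\Pr(B_k(y)\ge\gamma/2)$ is at least $\frac12$ if $y\ge\gamma$, and at most $x^{-2}$ if $y\le\gamma/4$. Also $\Pr(Y>\gamma/4)\le16x^{-2}$. Using (4) and (9) again,
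$$\Pr(Y'\ge\gamma)\le2\Pr\big(B_k(Y')\ge\tfrac\gamma2\big)\le4\Pr\big(B_k(Y)\ge\tfrac\gamma2\big)+\frac{4h(k)}T\le\frac{68}{x^2}+\frac{260\,h(Kq(x))}{T}.$$
The first term contributes at most $68\sigma^2/a=68\sigma\sqrt\varepsilon$ to (5). So the expected regret is at most a constant times
$$1+\sqrt{Th(K)/K}+J,\qquad\text{where } J=K^{-1/2}\int_1^\infty h(Kq(x))\,dx .$$
Lemma B.1 gives $J\lesssim h(K)/\sqrt K+\sqrt{h(K)}$. Since $1\le h(K)\le T$ and $K\le T$, each term is $O(\sqrt{Th(K)/K})$. □

If $K=\lfloor T/D\rfloor$ satisfies $h(K)\le T$, this is already the upper bound in Theorem 2.2. Otherwise a smaller $K$, or the trivial bound $2T$, suffices. Appendix B checks this.

## 5. Removing the Horizon

For $D=0$ and $T\ge n$, the previous section gives only $O(\sqrt{n\log(1+T/n)})$. To remove the logarithm we use the fact that the quadratic forms $X_t$ vanish *exactly* at $u$.

Fix $0<\gamma\le1$. A *$\gamma$-tree* is a finite rooted tree in which every internal node has a left and a right child. Each internal node carries a symmetric matrix $X$ with $\|X\|\le1$, and each leaf carries a unit vector $v$. At every internal node we require
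$$X[v]=0\ \text{ for leaves in the left subtree},\qquad X[v]\ge\gamma\ \text{ for leaves in the right subtree}.$$
In particular, distinct leaves carry distinct vectors. Let $r(v)$ be the number of right turns on the path to $v$. The *weight* of a tree $\tau$ is $\operatorname{wt}(\tau)=\sum_v2^{-r(v)}$.

A *pruning* keeps a nonempty set of leaves together with their ancestors, and then suppresses nodes with one child. It is again a $\gamma$-tree, and no $r(v)$ increases. The *order* of $\tau$ is the largest depth of a complete binary tree that is a pruning of $\tau$.

### 5.1. Trees have small weight

**Lemma 5.1.** *A $\gamma$-tree has at most $\binom{n+2j-1}{2j}$ leaves with $r(v)\le j$.*

*Proof.* To each such leaf assign the polynomial
$$f_v(x)=\|x\|^{2(j-r(v))}\prod_XX[x],$$
where the product runs over the nodes at which the path to $v$ turns right. It is homogeneous of degree $2j$, and $f_v(v)>0$. If $v'$ lies to the left of $v$, the factor at their last common ancestor gives $f_v(v')=0$. The evaluation matrix is triangular, so these polynomials are linearly independent. □

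**Lemma 5.2.** *A $\gamma$-tree has order at most $8h(17/\gamma^2)$.*

*Proof.* Let $u$ be a uniform leaf of a complete $\gamma$-tree. Let $\mathcal F_t$ record its first $t$ turns, and let $X_t$ be the matrix at which turn $t$ is taken. Apply Lemma 4.2 with $k=\lceil16/\gamma^2\rceil$.

The law $P_t$ gives $[\gamma/2,1]$ mass at most $e^{-2}$ after a left turn, and at least $1-e^{-2}$ after a right turn. The law $P'_t$ is the average of these two laws. So $P_t$ and $P_t'$ have total variation distance at least $\frac14$. By Pinsker's inequality, each level contributes at least $\frac18$ to the sum in Lemma 4.2. □

**Lemma 5.3.** *Let $N_j(\tau)$ be the largest number of leaves in a pruning of $\tau$ in which every path has at most $j$ right turns. If $\tau$ has order at most $j$, then $\operatorname{wt}(\tau)\le2^jN_j(\tau)$.*

*Proof.* We induct on the size of $\tau$; the claim is clear for a single leaf. Let $\tau_0$ and $\tau_1$ be the left and right subtrees, so that $\operatorname{wt}(\tau)=\operatorname{wt}(\tau_0)+\frac12\operatorname{wt}(\tau_1)$. Both have order at most $j$, and at least one has order at most $j-1$.

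If $\tau_1$ has order at most $j-1$, joining optimal prunings at the root gives
$$\operatorname{wt}(\tau)\le2^j\big(N_j(\tau_0)+N_{j-1}(\tau_1)\big)\le2^jN_j(\tau).$$
If $\tau_0$ has order at most $j-1$, then
$$\operatorname{wt}(\tau)\le2^{j-1}N_{j-1}(\tau_0)+2^{j-1}N_j(\tau_1)\le2^jN_j(\tau),$$
because a pruning of either subtree is also a pruning of $\tau$. □

**Proposition 5.4.** *Let $\Omega_\gamma$ be the supremum of the weights of $\gamma$-trees. Then*
$$\log\Omega_\gamma\lesssim n\min\{1,(\gamma\sqrt n)^{-9/8}\}.$$

*Proof.* By Lemma 5.1, every $\gamma$-tree satisfies
$$\operatorname{wt}(\tau)\le\sum_{j\ge0}2^{-j}\binom{n+2j-1}{2j}\le\sum_{i\ge0}2^{-i/2}\binom{n+i-1}{i}=(1-2^{-1/2})^{-n}\le4^n.$$
Now suppose $s=1/(n\gamma^2)\le1$, and let $j$ be the order of $\tau$. Lemma 5.2 and the bound $h(x)\lesssim n(x/n)^{3/4}$ give $j\lesssim ns^{3/4}$. By Lemmas 5.3 and 5.1,
$$\log\operatorname{wt}(\tau)\le j\log2+h(2j)\lesssim ns^{9/16}.\qquad\square$$

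### 5.2. Tree weight as a potential

**Proposition 5.5.** *In the Bayesian problem of Section 4, suppose that $X_t[u]=0$ for all $t$. Then*
$$\sum_t\Pr(X_t[u_t']\ge\gamma)\le2\log\Omega_\gamma.$$

*Proof.* Let $\mathcal U$ be the finite support of $u$. For $w:\mathcal U\to[0,\infty)$ define
$$G(w)=\max_\tau\sum_{v\in\tau}2^{-r(v)}w(v),$$
where $\tau$ ranges over $\gamma$-trees with leaves in $\mathcal U$. The sum takes only finitely many values, so the maximum exists. The function $G$ is monotone and $G(1)\le\Omega_\gamma$. Single leaves show that $G(w)\ge\max w$.

For every symmetric $X$ with $\|X\|\le1$ we have
$$G(w)\ge G\big(w\mathbf 1_{X[\cdot]=0}\big)+\tfrac12G\big(w\mathbf 1_{X[\cdot]\ge\gamma}\big).\tag{6}$$
If either term on the right is zero, this is monotonicity. Otherwise, take optimal trees for the two terms and prune away the leaves where the respective indicator vanishes. Joining the results under a root labelled $X$ proves (6).

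Let $\nu_t(v)=\Pr(X_t[v]\ge\gamma\mid\mathcal F_{t-1})$. Starting from $w_0=1$, set
$$\widetilde w_t=\frac{w_{t-1}}{1-\nu_t/2},\qquad w_t=\widetilde w_t\,\mathbf 1_{X_t[\cdot]=0}.$$
Condition on $\mathcal F_{t-1}$, which determines $\widetilde w_t$, and let $\tau$ be optimal for $\widetilde w_t$. Apply (6) to $\widetilde w_t$ and $X_t$, and use this same $\tau$ to bound the last term of (6) from below. This gives
$$\mathbb E[G(w_t)\mid\mathcal F_{t-1}]\le\sum_{v\in\tau}2^{-r(v)}\widetilde w_t(v)\big(1-\tfrac12\nu_t(v)\big)\le G(w_{t-1}).\tag{7}$$
The indicator never vanishes at $u$, so $G(w_T)\ge w_T(u)\ge\exp(\frac12\sum_t\nu_t(u))$. By (7) and Jensen's inequality, $\mathbb E\sum_t\nu_t(u)\le2\log\Omega_\gamma$.

Finally, given $\mathcal F_{t-1}$, the vector $u_t'$ has the law of $u$ and is independent of $X_t$. Hence $\mathbb E\nu_t(u)=\Pr(X_t[u'_t]\ge\gamma)$. □

*Proof of the $O(\sqrt n)$ bound in Theorem 2.1.* Apply Lemma 4.1 to all pairs with $D_u=0$, of all lengths. Given a finitely supported distribution, pad its sequences to a common length with copies of $Z_1[u]\,I$. This changes neither the regret nor $D_u$. By (3) and Propositions 5.5 and 5.4,
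$$\mathbb E\operatorname{Regret}(u)\le2+2\int_0^1\sum_t\Pr(X_t[u'_t]\ge\gamma)\,d\gamma\lesssim1+n\int_0^\infty\min\{1,(\gamma\sqrt n)^{-9/8}\}\,d\gamma=1+9\sqrt n.\qquad\square$$

## 6. Extension to Quantum States

Let $\rho$ be an unknown density matrix on $\mathbb C^n$, where $n\ge2$. In each round the learner announces a density matrix $\omega_t$ of any rank. It then sees a matrix $0\preceq E_t\preceq I$ and the exact value $b_t=\operatorname{tr}(E_t\rho)$, and pays $|\operatorname{tr}(E_t\omega_t)-b_t|$.

**Corollary 6.1.** *Suppose that $\rho$ is known to have rank at most $r$, where $1\le r\le n$. With exact feedback, the minimax total error over an unbounded horizon is $\Theta(\sqrt{nr})$. In particular it is $\Theta(\sqrt n)$ for pure states and $\Theta(n)$ for general states.*

*Proof.* For the upper bound, let $u$ be a purification of $\rho$ in $\mathbb C^n\otimes\mathbb C^r\cong\mathbb R^{2nr}$. A Hermitian form on this space is a real quadratic form of the same norm. Run the algorithm of Section 5 in dimension $2nr$. Write its output as a mixture of unit vectors, and let $\omega_t$ be the same mixture of their reduced states on $\mathbb C^n$.

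Feed the algorithm $Z_t=s_t(E_t-b_tI)\otimes I_r$, where $s_t$ is the sign of $\operatorname{tr}(E_t\omega_t)-b_t$. Then $Z_t[u]=0$ for all $t$, and the total error equals $\operatorname{Regret}(u)\lesssim\sqrt{nr}$.

For the lower bound we use a block form of Sequence 1. Put $p=\min\{r,\lfloor n/2\rfloor\}$, $m=\lfloor n/p\rfloor-1$ and $d=mp^2\gtrsim nr$. Let $U_1,\dots,U_{p^2}$ be $p\times p$ unitaries that are orthogonal in the trace inner product, such as the Weyl matrices. On the subspace $\mathbb C^{m+1}\otimes\mathbb C^p$ define
$$A_{j,i}=e_je_0^\top\otimes U_i+e_0e_j^\top\otimes U_i^*,\qquad j\in[m],\ i\in[p^2].$$
For signs $\epsilon_{j,i}$, let $C$ be the block column with
$$C_0=\frac{I}{\sqrt{2p}},\qquad C_j=\frac1{\sqrt{2pd}}\sum_i\epsilon_{j,i}U_i .$$
Then $\rho=CC^*$ is a state of rank at most $r$, and $\operatorname{tr}(A_{j,i}\rho)=\epsilon_{j,i}/\sqrt d$. Present the $d$ matrices $(I+A_{j,i})/2$ in turn, choosing each sign against the learner. Every round costs at least $1/(2\sqrt d)$, for a total of $\sqrt d/2$. □

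## 7. Discussion

The term $\|(Z_t-M_t)u\|^2$ in (1) cannot be replaced by the squared error in predicting the loss of $u$ while keeping a logarithmic dependence on $n$. For $T\le n$, even a best expert with constant loss allows regret $\Omega(\sqrt T)$. After about $n$ rounds, however, constant loss stops the regret from growing at all.

Three questions remain. First, for $0<D<1$, monotonicity and rescaling the losses give only
$$\max\{\mathcal R(n,T,0),\ \sqrt D\,\mathcal R(n,T,1)\}\le\mathcal R(n,T,D)\le\mathcal R(n,T,1).$$
This shows that the regret diverges with $T$, but it does not determine the rate. Second, our learners are told $D$, and we have not determined the price of adapting to it. Third, the learners of Sections 4 and 5 come from the minimax theorem, and Proposition 2.3 may work in exponentially large dimension. We do not know an efficient algorithm with regret $O(\sqrt n)$ on quasi-realizable sequences.

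## Appendix

Appendix A collects the standard facts used above. Appendix B gives the two calculations postponed in Section 4.

## A. Basic Properties

### A.1. The function $h$

**Shape.** With $h(0)=0$, the function $h$ is increasing and concave, since $h'(x)=\log(1+n/x)$. Hence $h(cx)\le ch(x)$ for $c\ge1$. The formula for $h$ is symmetric in $x$ and $n$, so the same holds in $n$. The ratio $\bar h(x)=h(x)/x$ is nonincreasing, and
$$\log(1+n/x)\le\bar h(x)\le1+\log(1+n/x).\tag{8}$$

**Scaling.** We have $h(x)=n\phi(x/n)$, where $\phi(s)=s\log(1+1/s)+\log(1+s)\lesssim s^{3/4}$ for all $s>0$.

**Dimension.** We have $\binom{n+k-1}k\le\binom{n+k}k\le(n+k)^{n+k}/(n^nk^k)=e^{h(k)}$.

### A.2. Relative entropy

**Data processing** (Lindblad, 1975). Let $\Sigma,\Sigma'$ be density matrices, and let $F_i\succeq0$ sum to $I$. The relative entropy of $(\operatorname{tr}\Sigma F_i)_i$ with respect to $(\operatorname{tr}\Sigma'F_i)_i$ is at most $\operatorname{tr}(\Sigma(\log\Sigma-\log\Sigma'))$.

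**Change of measure.** Let $P,P'$ be distributions on a finite set with $\mathrm{KL}(P\|P')\le\varepsilon$. For every event $A$ and function $f$,
$$P'(A)\le2P(A)+2\varepsilon,\qquad \mathbb E_{P'}f-\mathbb E_Pf\le2\sqrt{\varepsilon\,\mathbb E_Pf^2}+\varepsilon\max|f|.\tag{9}$$
Indeed, $\delta=\sqrt{P'}-\sqrt P$ satisfies $\sum\delta^2\le\mathrm{KL}(P\|P')$. The first bound follows from $P'\le2P+2\delta^2$. The second follows from $P'-P=2\delta\sqrt P+\delta^2$ and the Cauchy–Schwarz inequality.

## B. Deferred Proofs

**Lemma B.1.** *Let $q(x)=\log(ex)/x^2$ and $J=K^{-1/2}\int_1^\infty h(Kq(x))\,dx$. Then $J\lesssim h(K)/\sqrt K$ if $K\le n$, and $J\lesssim\sqrt{h(K)}$ if $K>n$.*

*Proof.* Suppose $K\le n$. Since $q\le1$ on $[1,\infty)$, (8) gives
$$h(Kq)\le Kq\big(1+\log(1+n/K)+\log(1/q)\big)\lesssim h(K)\,q\log(e/q).$$
The function $q\log(e/q)$ is integrable on $[1,\infty)$, which proves the first claim.

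Suppose $K>n$. Put $b=K/n$, $\lambda=\log(eb)\le b$ and $x_0=\sqrt{b\lambda}\le b$. Substitute $x=x_0z$. Then $\log(ex)\le\lambda(1+\log_+z)$, where $\log_+=\max\{\log,0\}$. So $Kq(x)\le n(1+\log_+z)/z^2$, and
$$J\le\frac{nx_0}{\sqrt K}\int_0^\infty\phi\Big(\frac{1+\log_+z}{z^2}\Big)dz\lesssim\sqrt{n\lambda}\lesssim\sqrt{h(K)}.$$
The integral is finite because its integrand is $O(\log(1/z))$ near zero and $O(z^{-2}\log^2z)$ at infinity. □

*Proof of the upper bound in Theorem 2.2.* The regret is always at most $2T$. Since $Dh(T/D)=T\bar h(T/D)$, it remains to prove a bound of $O(\sqrt{T\bar h(T/D)})$.

Let $K\ge0$ be the largest integer with $K\le T/D$ and $h(K)\le T$. If $K=\lfloor T/D\rfloor$, then $\bar h(K)\le2\bar h(T/D)$, and Proposition 4.3 finishes the proof.

Otherwise $\kappa=K+1\le T$ satisfies $h(\kappa)>T$. With $\beta=T/\kappa\ge1$, this gives $\bar h(\kappa)>\beta$ and $\bar h(T)>1$. By (8) and $\log\beta\le\beta/2$,
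$$\bar h(\kappa)\le1+\log\beta+\bar h(T)\le\tfrac12\bar h(\kappa)+2\bar h(T).$$
Hence $\bar h(\kappa)\le4\bar h(T)\le4\bar h(T/D)$.

If $K\ge1$, then $\bar h(K)\le2\bar h(\kappa)$, and Proposition 4.3 again suffices. If $K=0$, then $T<\bar h(1)\le4\bar h(T/D)$, so the trivial bound $2T$ is at most $4\sqrt{T\bar h(T/D)}$. □
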